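\documentclass[a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Polynomial-Time Fitting of Ordinal Factor Models from Data Missing at Random, with a Fixed Number of Factors and Pairwise Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a Gaussian copula factor model with $p$ ordinal items can be fitted efficiently under an unknown, arbitrary missing at random (MAR) mechanism. We assume a pure measurement model with bounded parameters and a fixed number of factors. We also assume constant \emph{coverage}: given any central value of a factor, any two of its items are observed together with probability bounded away from zero. No record needs to be complete. From $n\gtrsim p\log^5p$ records, a polynomial-time algorithm then learns the law of the observed data with squared Hellinger error $O(p\log n/n)$. With three or more items per factor, a further positivity condition and enough records, it recovers all parameters and finds the global maximum of the likelihood. Coverage cannot be dropped: if it may be as small as $p^{-\gamma}$, no polynomial-time algorithm reaches Hellinger error $p^{-\gamma}$ with four factors unless $\mathrm{NP}=\mathrm{RP}$.
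\end{abstract}

\noindent\textbf{Keywords:} confirmatory factor analysis; ordinal data; missing at random; computational complexity

\section{Introduction}

Confirmatory factor analysis (CFA) of incomplete questionnaires is usually done in one of two ways. Limited-information methods fit the model to bivariate tables. They are fast, but are in general justified only for data missing completely at random (MCAR). Full-information methods use the likelihood of whole records. They remain valid for data missing at random (MAR), but they must optimize or sample a nonconcave function of at least $2p$ parameters, where $p$ is the number of items.

\citet{cui2018} asked for a method that handles ordinal items and is valid under MAR. They proposed a Gibbs sampler for the Gaussian copula factor model, gave a consistency argument for MCAR data, and reported accurate estimates after few iterations in simulations designed to mimic MAR. Their experiments raise a question that a consistency theorem for the posterior cannot answer. Can \emph{any} algorithm fit such a model under MAR in time polynomial in $p$?

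The usual route to such a guarantee is to start from a moment estimator and improve it locally. That route is closed here, because MAR can bias the bivariate tables by a constant amount. Complete cases do not help either, since a long questionnaire may have none.

We give a positive answer for pure measurement models with ordinal items, bounded parameters and a fixed number of factors. The mechanism may be unknown and non-monotone. We require only that pairs of items of the same factor be covered with constant probability. Under these assumptions, Theorem~\ref{thm:main} gives a polynomial-time algorithm whose output is at least as likely as the true parameter, up to a negligible tolerance. It learns the observed-data law at the parametric rate, up to a logarithm. Corollary~\ref{cor:par} turns this into parameter recovery when each factor has at least three items and a positivity condition holds. Theorem~\ref{thm:hard} shows that the running time cannot be polynomial in the inverse coverage unless $\mathrm{NP}=\mathrm{RP}$, even with four factors.

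The algorithm rests on a structural fact. Under these assumptions, a MAR mechanism can seriously distort the evidence about only a bounded number of items. Once these items and a few global parameters are held fixed, the log-likelihood is concave in all remaining parameters on a box whose width does not shrink with $p$.

Section~\ref{sec:back} recalls MAR and discusses earlier work. Section~\ref{sec:method} presents the model, the algorithm and the results. Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Missingness Mechanism}

Let $Y=(Y_1,\dots,Y_p)$, $p\ge2$, be the answers of one respondent, and let $R_j=1$ if $Y_j$ is observed and $R_j=0$ otherwise. We identify $R$ with the set of observed items and call $X=(R,Y_R)$ a \emph{record}. The mechanism is MAR \citep{rubin} if
\[
P(R=r\mid Y=y)=\pi_r(y_r)\qquad\text{for all }r,y.
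\]
Given $Y$, the pattern $R$ is independent of the latent factors. For a record $x=(r,y_r)$ we write $\pi(x)=\pi_r(y_r)$. The functions $\pi_r$ are unknown and are otherwise unrestricted. In particular, they need not arise from asking the items in some order \citep{gill}.

\subsection{Parameter Estimation with Missing Values}

The standard limited-information estimator is that of \citet{muthen}. \citet{kats} study pairwise likelihood under MAR and stress that ignorability does not carry over to it. The full likelihood is usually maximized by EM \citep{bock}, for which the known guarantees are local; see \citet{bwy}.

For rank-based posteriors, \citet{murray} give a consistency theorem for complete data and \citet{feldman} give one for ignorable missingness. \citet{cherief} and \citet{zou} develop nonparametric asymptotics under general non-monotone MAR. These are statistical results and do not bound the running time. Methods that treat the factor scores as parameters \citep{davenport,chen} are analyzed for sampling that does not depend on the answers, and they are consistent only as $p\to\infty$.

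Computational results for data-dependent missingness concern other settings. \citet{bhatt} give efficient algorithms for Gaussian data under certain \emph{known} nonignorable mechanisms. \citet{verchand} and \citet{dkp} prove gaps for restricted classes of algorithms when a fraction of the records is missing not at random. \citet{hardt} prove hardness of matrix completion on worst-case patterns. We know of no published polynomial-time guarantee for a factor model under an unknown general MAR mechanism.

We borrow several ideas. Guessing a bounded set of variables exhaustively and inferring the others from it goes back to \citet{akk}. Setting aside a few influential coordinates is common in the study of Boolean functions, as in \citet{servedio}. Concavity of the ordinal probit likelihood is due to \citet{pratt}. We integrate out the factors with the variance inequality of \citet{bl}, and we pass from likelihood to Hellinger distance by the standard argument \citep{wongshen}.

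\section{Method}\label{sec:method}

\subsection{Ordinal Gaussian Copula Factor Model}

\begin{defi}[Model]
The items are divided into known groups $I_1,\dots,I_k$. The factors are $\eta\sim\mathcal N(0,C)$, with $C$ a correlation matrix. Item $j\in I_a$ has $J_j\ge2$ categories, and
\[
Y_j=y\iff \tau_{j,y-1}<\lambda_j\eta_a+e_j\le\tau_{jy},
\]
where the $e_j$ are standard normal, independent of each other and of $\eta$, and $\tau_{j0}=-\infty$, $\tau_{jJ_j}=\infty$.
\end{defi}

This is the pure measurement model of \citet{cui2018} with ordinal margins, scaled to unit residual variance. The standardized loading is $\lambda_j/(1+\lambda_j^2)^{1/2}$.

Write $\theta_j=(\lambda_j,\tau_j)$ and $\theta=(C,\theta_1,\dots,\theta_p)$. Fix $K$ with $J_j\le K$ for all $j$. Let $\Theta_K$ be the set on which
\[
1/K\le|\lambda_j|\le K,\qquad |\tau_{jy}|\le K,\qquad \tau_{j,y+1}-\tau_{jy}\ge1/K,\qquad C\succeq I/K,
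\]
where the conditions refer to the finite thresholds. The signs of the loadings are unknown. The true parameter $\theta^*$ lies in $\Theta_K$, and we search in $\Theta=\Theta_{2K}$. We write $|\theta_j-\theta_j^*|$ for the maximum norm.

Let $g_j(y\mid t)=\Phi(\tau_{jy}-\lambda_jt)-\Phi(\tau_{j,y-1}-\lambda_jt)$. For a record $x=(r,y_r)$, put
\[
p_\theta(x)=\int\prod_{a=1}^k\prod_{j\in r\cap I_a}g_j(y_j\mid\eta_a)\,\phi_C(\eta)\,d\eta .
\]
The record has law $P_\theta(x)=\pi(x)p_\theta(x)$. The log-likelihood of $n$ independent records is $L_n(\theta)=n^{-1}\sum_i\log p_\theta(x_i)$. The squared Hellinger distance is $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$.

\begin{defi}[Coverage]
The mechanism has coverage $\varepsilon$ if, under $\theta^*$,
\[
P(R_j=R_l=1\mid\eta_a=t)\ge\varepsilon\qquad\text{for all }a,\ \text{all distinct } j,l\in I_a,\ \text{and all }|t|\le1 .
\]
\end{defi}

The classical positivity assumption, $P(\text{complete record}\mid Y)\ge\varepsilon$, implies coverage $\varepsilon$. Coverage is much weaker. Suppose, for instance, that each even-numbered item is skipped when the preceding answer is in its lowest category, which is an observable version of the rule simulated by \citet{cui2018}. Then the coverage is bounded below uniformly in $p$, although complete records become rare. Coverage also allows most respondents to drop out early, in a way that depends on their answers.

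\subsection{Inference}

For $S\subseteq I_a$, define the number of answers and the score for the factor:
\[
N_S=\sum_{j\in S}R_j,\qquad \Psi_S(t)=\sum_{j\in S}R_j\,\partial_t\log g_j(Y_j\mid t).
\]
The function $\Psi_S$ is nonincreasing in $t$. We abbreviate $N_a=N_{I_a}$ and $\Psi_a=\Psi_{I_a}$.

The algorithm uses constants $M_0,m_1,\delta_0,\delta_1$ that depend only on $(k,K,\varepsilon)$, and a mesh $h$ that is a fixed negative power of $np$. A factor is \emph{large} if $|I_a|\ge m_1$. Its first $\lceil2M_0/\varepsilon\rceil$ items form its set of \emph{anchors} $A_a$.

\paragraph{Pilot estimates.} Suppose that we have a guess for the parameters of the anchors. For $t=\pm\frac12$, let $W_t$ be the indicator of the event
\[
N_{A_a}\ge M_0,\qquad \Psi_{A_a}(t-\delta_1)>0>\Psi_{A_a}(t+\delta_1).
\]
This event says that the anchors place the factor near $t$. For $j\in I_a\setminus A_a$, let $\Phi(z_{jy}(t))$ be the fraction of answers $Y_j\le y$ among the records with $R_jW_t=1$. Put
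\begin{equation}\label{eq:pilot}
\tilde\tau_{jy}=\tfrac12\{z_{jy}(-\tfrac12)+z_{jy}(\tfrac12)\},\qquad
\tilde\lambda_j=z_{j1}(-\tfrac12)-z_{j1}(\tfrac12),\qquad s_j=\mathrm{sign}\,\tilde\lambda_j ,
\end{equation}
with arbitrary values where these expressions are undefined.

\paragraph{Refinement.} Next we guess a set $B$ of exceptional items and call the other items \emph{free}. We also guess $C$, the parameters of the items in $B$, and two numbers $\sigma_a,\sigma_a'$ for each factor that has free items. The free parameters range over the polytope of those $\theta\in\Theta$ for which
\begin{equation}\label{eq:poly}
|\theta_j-\tilde\theta_j|\le\frac{\delta_0}2,\qquad s_j\lambda_j>0,\qquad
\sum_{j\in I_a\setminus B}s_j\lambda_j=\sigma_a,\qquad\sum_{j\in I_a\setminus B}s_j\tau_{j1}=\sigma_a' .
\end{equation}
The two sums fix the scale and the location of the factor. The likelihood has little curvature in those directions.

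\begin{algorithm}[t]
\caption{Anchored likelihood search}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Records $x_1,\dots,x_n$, groups $I_1,\dots,I_k$, bounds $K$ and $\varepsilon$.
\FOR{each point of an $h$-net of the parameters of the anchors}
\STATE Compute the pilot estimates \eqref{eq:pilot}.
\FOR{each set $B$ of at most $km_1$ items that contains the anchors and all items of factors that are not large, and each point of an $h$-net of $(C,\theta_B,\sigma,\sigma')$}
\STATE If \eqref{eq:poly} is nonempty, run polynomially many steps of projected gradient ascent for $L_n$ on it, and keep the best iterate.
\ENDFOR
\ENDFOR
\RETURN the kept point $\hat\theta$ with the largest likelihood.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} tries all guesses. Wrong guesses do no harm, because the final choice is made by the likelihood.

\subsection{Theoretical Analysis}

\paragraph{Accuracy and running time.} Our main result is proved in Appendix A.

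\begin{thm}[Polynomial-Time Fitting under MAR]\label{thm:main}
Fix $k$, $K$ and $\varepsilon>0$. There are constants $K_0$ and $\rho>0$, and a choice of the constants in Algorithm~\ref{alg}, for which the algorithm runs in time $(np)^{K_0}$ and the following holds. Let $\theta^*\in\Theta_K$, let the mechanism be MAR with coverage $\varepsilon$, and let $n\ge K_0\,p\log^5p$. Then, with probability at least $1-3/n$,
\begin{gather}
L_n(\hat\theta)\ \ge\ \max\Big\{L_n(\theta):\ \theta\in\Theta,\ \max_j|\theta_j-\theta_j^*|\le\rho\Big\}-n^{-2},\label{eq:opt}\\
H^2(P_{\hat\theta},P_{\theta^*})\ \le\ K_0\,\frac{p\log n}{n}.\label{eq:hell}
\end{gather}
\end{thm}

The error in \eqref{eq:hell} tends to zero for each fixed $p$. There is no bias from estimating factor scores.

\paragraph{Recovery of the parameters.} Coverage alone cannot identify $C$, since it allows two factors never to be observed together. One sufficient condition for identification is positivity of
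\[
\varepsilon'=\min_{j\ne l}\ \sum_{r\ni j,l}\ \min_y\pi_r(y_r).
\]
This quantity may depend on $p$. It is at least $\varepsilon$ under classical positivity. It is also at least $\varepsilon$ if an unlabelled part of the sample follows an MCAR design that shows each pair of items to a fraction $\varepsilon$ of all respondents. As in \citet{cui2018}, we orient each factor so that its first loading is positive.

\begin{coro}[Parameter Recovery]\label{cor:par}
In addition to the assumptions of Theorem~\ref{thm:main}, suppose that each factor has at least three items and that $\varepsilon'>0$. Then, with probability at least $1-3/n$, every interfactor correlation, loading and threshold is estimated with error
\[
O\Big(\sqrt{p\log n/(\varepsilon'n)}\Big).
\]
If $p\log n/(\varepsilon'n)$ is below a suitable constant, then on the same event $L_n(\hat\theta)\ge\max_\Theta L_n-n^{-2}$.
\end{coro}

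\paragraph{Necessity of coverage.} The next result applies to every polynomial-time method, including any polynomial number of EM or Gibbs iterations.

\begin{thm}[Hardness at Small Coverage]\label{thm:hard}
Let $\gamma>0$, $k=4$ and $K=8$, and let all items be binary. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in $p$ has the following property: for every $\theta^*\in\Theta_K$ and every MAR mechanism with coverage $p^{-\gamma}$, given access to independent records, it returns with probability at least $2/3$ a point $\hat\theta\in\Theta$ with $H(P_{\hat\theta},P_{\theta^*})\le p^{-\gamma}$.
\end{thm}

The obstacle is computational. By Step 3 in Appendix A, the maximum likelihood estimate reaches this accuracy from polynomially many records under every MAR mechanism. Corollary~\ref{cor:par} and Theorem~\ref{thm:hard} are proved in Appendix B.

\section{Summary and Discussion}\label{sec:disc}

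For pure ordinal factor models with bounded parameters and a fixed number of factors, constant pairwise coverage makes full-information inference possible in polynomial time under every MAR mechanism. When the coverage is polynomially small, fitting the model is NP-hard under randomized reductions.

The exponent $K_0$ is large, so Algorithm~\ref{alg} establishes tractability and is not meant for routine use. We prove no convergence bound for the sampler of \citet{cui2018}. We also do not treat continuous items with unknown margins, because the exceptional items would then have infinite-dimensional parameters.

Purity is used in an essential way. It ensures that the answers to many items of a factor determine that factor. With cross-loadings, a long record may leave some latent direction undetermined. That case remains open, as does the best dependence on the number of factors.

\section*{Appendix A: Proof of Theorem 1}

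Probabilities refer to $\theta^*$ unless stated otherwise. The symbols $\lesssim$, $\gtrsim$ and $c>0$ involve constants that depend only on $k$ and $K$. A subscript indicates further dependence. The proof uses Lemmas~\ref{lem:post}--\ref{lem:curv}, which follow it together with three preparatory lemmas.

\begin{proof}
Take $\delta_0\le1/(4K)$, $m_2$, $c_*$ and the set $B_1$ from Lemma~\ref{lem:curv}. For this $\delta_0$, take $\delta_1$ and $M_0$ from Lemma~\ref{lem:pilot}. Fix a net point within $h$ of the true parameters of the anchors, and let $B_2$ be the corresponding set in that lemma.

The sizes of $B_1$, $B_2$ and the anchor sets are bounded in terms of $(k,K,\varepsilon)$. Let $m_1$ be an integer larger than twice the sum of these bounds and $m_2$. Let $B$ consist of $B_1$, $B_2$, the anchors, and all items of factors that are not large. Then $|B|\le km_1$, and each large factor has at least $\max(m_2,|I_a|/2)$ free items. Put $\rho=\delta_0/8$.

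\emph{Step 1: the empirical likelihood is concave.} Consider all $\theta\in\Theta$ with $\max_j|\theta_j-\theta_j^*|\le\delta_0$ and all unit directions $u$ that move only free items and satisfy \eqref{eq:zero} below. By Lemma~\ref{lem:curv}, the variable $-\partial_u^2\log p_\theta(X)$ has mean at least $c_*$ and absolute value $\lesssim\log^2p$.

By Lemma~\ref{lem:post}(c), this variable is Lipschitz in $(\theta,u)$ with a constant polynomial in $p$. The pairs $(\theta,u)$ form a bounded set of dimension $\lesssim p$. Hence a net with logarithmic size $\lesssim_\varepsilon p\log p$ approximates the variable to within $c_*/4$ for every record.

Apply Hoeffding's inequality on this net. Since $n\ge K_0p\log^5p$, we get $\partial_u^2L_n(\theta)\le0$ for all such $(\theta,u)$, with probability at least $1-1/n$ if $K_0$ is large.

\emph{Step 2: one guess succeeds.} By Lemma~\ref{lem:pilot}, with probability at least $1-1/n$ we have $|\tilde\theta_j-\theta_j^*|\le\delta_0/8$ for all free $j$. In particular $s_j=\mathrm{sign}\,\lambda_j^*$.

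Let $\theta^\circ$ attain the maximum in \eqref{eq:opt}. The algorithm tries the set $B$ together with a net point within $h$ of the values of $(C,\theta_B,\sigma,\sigma')$ at $\theta^\circ$. Adjust one free item of each large factor by at most $h$. This gives a point of the polytope \eqref{eq:poly} that is within $h$ of $\theta^\circ$ in every coordinate. By Lemma~\ref{lem:post}(c), its likelihood is at least $L_n(\theta^\circ)-n^{-2}/4$ when $h$ is a small enough power of $np$.

All points of this polytope have item parameters within $\delta_0$ of the truth, and their differences satisfy \eqref{eq:zero}. So $L_n$ is concave on it by Step 1. Its Lipschitz constant and the diameter of the polytope are polynomial in $p$. Projected gradient ascent therefore reaches the maximum to within $n^{-2}/4$ in polynomially many steps, even with inverse-polynomial errors in the gradients. This proves \eqref{eq:opt}.

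\emph{Step 3: high likelihood implies small Hellinger distance.} For fixed $\theta$, MAR gives
\[
\E\sqrt{p_\theta(X)/p_{\theta^*}(X)}=1-H^2(P_\theta,P_{\theta^*}).
\]
By Markov's inequality,
\[
P\{L_n(\theta)\ge L_n(\theta^*)-2n^{-2}\}\le \exp\{1-nH^2(P_\theta,P_{\theta^*})\}.
\]
By Lemma~\ref{lem:post}(c), $\Theta$ has a net with logarithmic size $\lesssim p\log n$ that approximates $\log p_\theta(x)$ to within $n^{-2}$ for every $x$. A union bound shows that, with probability at least $1-1/n$,
\begin{equation}\label{eq:all}
H^2(P_\theta,P_{\theta^*})\lesssim \frac{p\log n}{n}\qquad\text{for every }\theta\in\Theta\text{ with }L_n(\theta)\ge L_n(\theta^*)-n^{-2}.
\end{equation}
Together with \eqref{eq:opt}, this gives \eqref{eq:hell}.

\emph{Step 4: running time.} There are at most $(p+1)^{km_1}$ sets $B$, and all nets in the algorithm have bounded dimension. Projection onto \eqref{eq:poly} is a convex quadratic program.

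The likelihood and its gradient involve $k$-dimensional integrals. By Lemma~\ref{lem:post}(a), restricting them to a ball of radius $np$ causes an error smaller than any fixed power of $1/(np)$. On that ball the logarithm of the integrand is Lipschitz with a polynomial constant. Riemann sums of polynomial size thus give any required inverse-polynomial accuracy.
\end{proof}

Given $\eta_a$, the items in $I_a$ are independent of each other and of all other items. The first lemma combines this with MAR.

\begin{lemm}[Consequences of MAR]\label{lem:mar}
Condition on $\eta_a$, and let $j,l\in I_a$ be distinct.
\begin{enumerate}
\item[(a)] If $f(Y_j)$ has mean zero and $W$ is a function of the record, then $\E[R_jWf(Y_j)]=\E[Wf(Y_j)]$.
\item[(b)] Put $d_{lj}(y)=P(R_l=1\mid Y_j=y)-P(R_l=1)$. Then $\sum_{j\in I_a\setminus\{l\}}\E\,d_{lj}(Y_j)^2\le1$, and
\[
P(R_j=R_l=1\mid Y_j=y,Y_l=y')=P(R_j=R_l=1)+d_{lj}(y)+d_{jl}(y').
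\]
In particular, $\E[R_jR_lf_j(Y_j)f_l(Y_l)]=0$ if both functions have mean zero.
\item[(c)] If $f_j\ge0$ and $\E f_j(Y_j)\le1$ for all $j\in I_a$, then $\E\prod_{j\in R\cap I_a}f_j(Y_j)\le1$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) The function $\E[(1-R_j)W\mid Y]$ is a sum over patterns that omit $j$. It therefore does not depend on $Y_j$.

(b) Write $R_jR_l=R_j+R_l-1+(1-R_j)(1-R_l)$. Given $Y$, the mean of $R_j$ is free of $Y_j$, the mean of $R_l$ is free of $Y_l$, and the mean of the last product is free of both. This gives the identity. The variables $d_{lj}(Y_j)$ are orthogonal projections of $R_l$ onto mutually orthogonal subspaces, which gives the bound.

(c) We may increase $f_j$ so that $\E f_j(Y_j)=1$. Multiply the law of each $Y_j$, $j\in I_a$, by $f_j$, and let $\bar p(x)$ be the resulting probability of the answers in $x$. The expectation equals $\sum_x\pi(x)\bar p(x)$. This sum is one, because the mechanism applied to any law of $Y$ yields a law of records.
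\end{proof}

We now describe a single item. Let $\ell_y(z)=-\log\{\Phi(z_y)-\Phi(z_{y-1})\}$, so that $-\log g_j(y\mid t)=\ell_y(\tau_j-\lambda_jt\one)$. At $z=\tau_j-\lambda_jt\one$, put
\[
\mu_j=\nabla\ell_y(z)^T\one,\qquad q_j(v)=v^T\nabla^2\ell_y(z)\,v,\qquad w_j=q_j(\one),\qquad y^\circ=\min(y,J_j-1).
\]
Thus $\mu_j$ is the mean of a standard normal variable truncated to $(z_{y-1},z_y]$, and $\partial_t\log g_j=\lambda_j\mu_j$.

\begin{lemm}[One Item]\label{lem:item}
Uniformly in $\theta\in\Theta$ and $y$, the form $q_j$ is nonnegative, each derivative of $\ell_y$ is bounded by a polynomial in $|t|$, and
\[
q_j(v)\lesssim(1+t^2)\|v\|^2,\qquad \mu_j^2\lesssim(1+t^2)\,w_j .
\]
For $|t|\le T$ we also have $q_j(v)\gtrsim_Tv_{y^\circ}^2$, and hence $w_j\gtrsim_T1$.
\end{lemm}

\begin{proof}
Let $\alpha=z_{y-1}$, $\beta=z_y$, $f_-=\phi(\alpha)/g_j$ and $f_+=\phi(\beta)/g_j$. Then $\mu_j=f_--f_+$, and differentiation gives
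\[
q_j(v)=f_-f_+(v_y-v_{y-1})^2+f_-(\mu_j-\alpha)v_{y-1}^2+f_+(\beta-\mu_j)v_y^2 .
\]
Terms that involve an infinite endpoint are omitted. Since $\alpha<\mu_j<\beta$, the form is nonnegative, and the lower bound follows by compactness.

The gap $\beta-\alpha$ is bounded below, so $f_\pm\lesssim1+|t|$. Every derivative of $\ell_y$ is a polynomial in $f_\pm$ and the finite endpoints. This gives the polynomial bounds and the upper bound on $q_j$.

The bound on $\mu_j^2$ holds for bounded $t$ by compactness. For large $|t|$ there are two cases. If the interval lies in a far tail, then $w_j$, which is one minus the truncated variance, is close to one, and $|\mu_j|\lesssim|t|$. Otherwise, up to reflection, $\beta=\infty$ and $\alpha\le-1$. Then $\mu_j=f_->0$ and $w_j=\mu_j(\mu_j-\alpha)\ge\mu_j^2$.
\end{proof}

\begin{lemm}[Sign of the Score]\label{lem:sign}
For each $T\ge1$ there is $c_T>0$ with the following property. Let $|t|\le T$, $0<\delta\le1$ and $S\subseteq I_a$. Compute $\Psi_S$ with parameters satisfying $|\theta_j-\theta_j^*|\le c_T\delta$. On the event $\eta_a\ge t+\delta$,
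\[
P\{N_S\ge M,\ \Psi_S(t)\le c_T\delta N_S\mid\eta_a\}\le e^{-c_T\delta^2M}.
\]
The same bound holds for $-\Psi_S(t)$ on the event $\eta_a\le t-\delta$.
\end{lemm}

\begin{proof}
Let $\psi_j=\partial_t\log g_j(Y_j\mid t)$, and first take $\theta_j=\theta_j^*$. The mean of $\psi_j$ given $\eta_a=s$ vanishes at $s=t$. Its derivative in $s$ is
\[
\lambda_j^2\sum_{y<J_j}\{\mu_j(y+1)-\mu_j(y)\}\,\phi(\tau_{jy}-\lambda_js).
\]
This is positive everywhere, and it is $\gtrsim_T1$ for $|s-t|\le1$. So the mean is $\gtrsim_T\delta$ when $s\ge t+\delta$.

Changing $\theta_j$ changes $\psi_j$ by $\lesssim_T|\theta_j-\theta_j^*|$. Hence the mean is still at least $\kappa\delta$, for some $\kappa=\kappa(T)>0$, if $c_T$ is small.

Since $|\psi_j|\lesssim_T1$, Hoeffding's lemma shows that $f_j=\exp\{b\delta(\kappa\delta/2-\psi_j)\}$ has mean at most one for a small $b=b(T)>0$. Apply Lemma~\ref{lem:mar}(c), with $f_j=1$ outside $S$, and then Markov's inequality. The other sign is symmetric.
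\end{proof}

For $\theta\in\Theta$, let $\eta'$ be drawn from the posterior of the factors given $X$, computed under $\theta$. We take $\eta'$ independent of the true factors $\eta$ given $X$. The record itself is still generated under $\theta^*$.

\begin{lemm}[Posterior under a Wrong Parameter]\label{lem:post}
\leavevmode
\begin{enumerate}
\item[(a)] For each even $q\ge2$, $\E\|\eta'\|^q\lesssim_q1$. For every record $x$, $\E[\|\eta'\|^q\mid X=x]\lesssim_q\log^{q/2}p$.
\item[(b)] Let $T\ge1$ and $0<\delta\le1$. If $\max_j|\theta_j-\theta_j^*|\le c_T'\delta$ for a suitable $c_T'>0$, then
\[
P\{|\eta_a|\le T,\ N_a\ge M,\ |\eta_a'-\eta_a|>\delta\}\lesssim_T(\delta^2M)^{-1}.
\]
\item[(c)] The partial derivatives of $\log p_\theta(x)$ of orders one to three are $\lesssim p$ in absolute value.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) Call an answer \emph{favoured} if it is the category whose probability under $\theta$ tends to one as $t\to\infty$. For $t$ above a constant, a favoured answer contributes $\lesssim e^{-ct^2}$ to $\Psi_a(t)$. Any other answer contributes at most $-1$.

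Let $n_+$ and $n_-$ count the favoured and the other observed answers in $I_a$. Let $\nu_a$ be the larger of $n_+/(1+n_-)$ and the analogous ratio for $t\to-\infty$. Then, for some $t_a\lesssim\log^{1/2}(2+\nu_a)$,
\[
\Psi_a(t)\le1\ \text{ for }t\ge t_a,\qquad \Psi_a(t)\ge-1\ \text{ for }t\le-t_a .
\]

The posterior mode $\hat\eta$ solves $(C^{-1}\hat\eta)_a=\Psi_a(\hat\eta_a)$. Let $\bar\eta$ be its projection onto $\prod_a[-t_a,t_a]$. Then
\[
(\hat\eta-\bar\eta)^TC^{-1}\hat\eta\le\|\hat\eta-\bar\eta\|_1 .
\]
Since $I/k\preceq C^{-1}\preceq2KI$, it follows that $\|\hat\eta\|\lesssim1+\max_at_a$.

The negative log posterior density $V$ satisfies $(\eta-\hat\eta)^T\nabla V(\eta)\ge\|\eta-\hat\eta\|^2/k$. Integration by parts gives
\[
\E[\|\eta'-\hat\eta\|^q\mid X]\le k(k+q-2)\,\E[\|\eta'-\hat\eta\|^{q-2}\mid X].
\]
Hence $\E[\|\eta'\|^q\mid X]\lesssim_q1+\max_at_a^q$. As $\nu_a\le p$, this proves the second bound.

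Given $\eta_a$, every category has probability at least $\omega=ce^{-\eta_a^2/c}$. Apply Lemma~\ref{lem:mar}(c) with $f_j=1+\omega/2$ on favoured answers and $f_j=1/2$ on the others. With conditional probability at least $1-e^{-s}$,
\[
n_+\log(1+\omega/2)\le n_-\log2+s .
\]
The same argument applies to the other ratio. Thus $\nu_a\lesssim(1+s)/\omega$ with conditional probability at least $1-2e^{-s}$. So all moments of $\log(2+\nu_a)$ are bounded, which proves the first bound.

(b) Let $|\eta_a|\le T$ and $N_a\ge M$. By Lemma~\ref{lem:sign}, outside an event of probability $\lesssim_T(\delta^2M)^{-1}$, we have $-\Psi_a(t)\gtrsim_T\delta M$ for all $t\ge\eta_a+\delta/2$.

Put $f=(\eta_a'-\eta_a-\delta/2)_+$. Integration by parts under the posterior, conditionally on $(X,\eta)$, gives
\[
\E[-f\,\Psi_a(\eta'_a)\mid X,\eta]\le1+\E[f\,\|C^{-1}\eta'\|\mid X,\eta]\lesssim_T1+\E[\|\eta'\|^2\mid X].
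\]
By (a), the expectation of $f$ over the event under consideration is $\lesssim_T(\delta M)^{-1}$. Apply Markov's inequality at level $\delta/2$, and argue in the same way for the lower tail.

(c) Each such derivative is a polynomial in posterior means of polynomially bounded functions of $\eta'$, by Lemma~\ref{lem:item}. Now use (a).
\end{proof}

\begin{lemm}[Pilot Estimates]\label{lem:pilot}
For each $\delta_0>0$ there are $\delta_1$, $M_0$ and $b_2$, depending only on $(k,K,\varepsilon,\delta_0)$, with the following property. Fix parameters for the anchors within $c\delta_1$ of the truth. Then there is a nonrandom set $B_2$ of at most $b_2$ items such that
\[
|\tilde\theta_j-\theta_j^*|\le\delta_0/8
\]
for all non-anchor items of large factors outside $B_2$. This holds with probability at least $1-4Kp\exp(-c_{\varepsilon,\delta_0}n)$.
\end{lemm}

\begin{proof}
Fix a large factor $a$, a value $t=\pm\frac12$ and an item $j\in I_a\setminus A_a$. Let $\delta_1\le1/8$.

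For $|\eta_a|\le1$, coverage gives $\E[R_jN_{A_a}\mid\eta_a]\ge\varepsilon|A_a|$. Since $M_0\le\varepsilon|A_a|/2$, it follows that
\[
P(R_j=1,\ N_{A_a}\ge M_0\mid\eta_a)\ge\varepsilon/2 .
\]
Apply Lemma~\ref{lem:sign} at $t\pm\delta_1$, and take $M_0$ large. Considering the event $|\eta_a-t|\le\delta_1/2$ gives the first of the following bounds, and the event $|\eta_a-t|>2\delta_1$ gives the second:
\[
\E[R_jW_t]\gtrsim\varepsilon\delta_1,\qquad P(W_t=1,\ |\eta_a-t|>2\delta_1)\le\varepsilon\delta_1^2 .
\]

Let $f_{jy}=1\{Y_j\le y\}-\Phi(\tau_{jy}^*-\lambda_j^*\eta_a)$. By Lemma~\ref{lem:mar}(a), $\E[R_jW_tf_{jy}]=\E[W_tf_{jy}]$. For fixed $y$, the variables $f_{jy}$, $j\in I_a$, are orthogonal and have norm at most one. Bessel's inequality gives
\[
\sum_j\E[W_tf_{jy}]^2\le1 .
\]
Let $B_2$ contain the items for which $|\E[W_tf_{jy}]|>\varepsilon\delta_1^2$ for some $y$ and $t$. There are at most $2kK\varepsilon^{-2}\delta_1^{-4}$ of them. For every other item,
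\[
\big|P(Y_j\le y\mid R_jW_t=1)-\Phi(\tau_{jy}^*-\lambda_j^*t)\big|\lesssim\delta_1 .
\]

By Hoeffding's inequality, with the stated probability, the empirical numerators and denominators of all these conditional probabilities have error at most $\varepsilon\delta_1^2$. The limits $\Phi(\tau_{jy}^*-\lambda_j^*t)$ stay away from $0$ and $1$. Hence \eqref{eq:pilot} has error $\lesssim\delta_1$ when $\delta_1$ is small. Choose $\delta_1$ accordingly.
\end{proof}

The last lemma is the core of the proof. A \emph{direction} is a vector $u=(u_j)$, $u_j=(u_j^\lambda,u_j^\tau)$, that moves only item parameters. We write $u_{(a)}$ for its restriction to $I_a$.

\begin{lemm}[Curvature]\label{lem:curv}
For all $\theta\in\Theta$, all records $x$ and all directions $u$,
\[
|\partial_u^2\log p_\theta(x)|\lesssim\|u\|^2\log^2p .
\]
Moreover, there are positive constants $\delta_0,m_2,b_1,c_*$ depending only on $(k,K,\varepsilon)$, and a nonrandom set $B_1$ of at most $b_1$ items, with the following property. Let $B\supseteq B_1$ leave each factor with either no free items or at least $\max(m_2,|I_a|/2)$ of them. Let $u$ vanish on $B$ and satisfy
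\begin{equation}\label{eq:zero}
\sum_{j\in I_a}\mathrm{sign}(\lambda_j^*)\,u_j^\lambda=\sum_{j\in I_a}\mathrm{sign}(\lambda_j^*)\,u_{j1}^\tau=0\qquad\text{for all }a .
\end{equation}
Then $\E[-\partial_u^2\log p_\theta(X)]\ge c_*\|u\|^2$ for every $\theta\in\Theta$ with $\max_j|\theta_j-\theta_j^*|\le\delta_0$.
\end{lemm}

\begin{proof}
\emph{Step 1: integrating out the factors.} Write $p_{\theta+su}(x)=\int e^{-V(s,\eta)}d\eta$. At $s=0$,
\[
-\partial_u^2\log p_\theta(x)=\E[V_{ss}\mid x]-\mathrm{Var}(V_s\mid x),
\]
where the moments are taken over $\eta'$. The inequality of \citet[Theorem 4.1]{bl} states that $\mathrm{Var}\,f\le\E[\nabla f^T(\nabla^2V)^{-1}\nabla f]$ under a density proportional to $e^{-V}$ with $\nabla^2V\succ0$. Here $V_{\eta\eta}\succeq C^{-1}$, so
\[
-\partial_u^2\log p_\theta(x)\ge\E\Big[\min_{t\in\mathbb R^k}\big(V_{ss}+2t^TV_{s\eta}+t^TV_{\eta\eta}t\big)\Bigm|x\Big].
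\]
We discard the nonnegative term $t^TC^{-1}t$. By purity, the rest splits into a sum over the factors. Factor $a$ contributes
\[
Q_a(t_a)=\sum_{j\in I_a}R_j\big\{q_j(v_j)-2t_a\mu_ju_j^\lambda\big\},\qquad
v_j=v_j^0-\lambda_jt_a\one,\qquad v_j^0=u_j^\tau-u_j^\lambda\eta_a'\one ,
\]
where $q_j$, $\mu_j$ and $w_j$ are evaluated at $(\theta_j,Y_j,\eta_a')$.

Since $q_j$ is a nonnegative quadratic form, $q_j(v_j)\ge\frac12\lambda_j^2w_jt_a^2-q_j(v_j^0)$. Use this on a fraction $\gamma\in(0,1]$ of each term, and complete the square in $t_a$. This yields
\begin{equation}\label{eq:split}
\inf_{t_a}Q_a(t_a)\ge(1-\gamma)S_a-\gamma U_a-\frac2\gamma G_a ,
\end{equation}
where, with sums over $I_a$ and with $0/0=0$,
\[
S_a=\inf_{t_a}\sum R_jq_j(v_j),\qquad U_a=\sum R_jq_j(v_j^0),\qquad
G_a=\frac{\big(\sum R_j\mu_ju_j^\lambda\big)^2}{\sum R_j\lambda_j^2w_j}.
\]
Lemma~\ref{lem:item} and the Cauchy--Schwarz inequality give
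\begin{equation}\label{eq:crude}
U_a\lesssim(1+\eta_a'^4)\|u_{(a)}\|^2,\qquad G_a\lesssim(1+\eta_a'^2)\sum R_j\|u_j\|^2 .
\end{equation}
We also have $V_{ss}=\sum_aU_a$. The first assertion now follows from \eqref{eq:split} with $\gamma=1$ and Lemma~\ref{lem:post}(a). That lemma also gives $\E U_a\lesssim\|u_{(a)}\|^2$.

\emph{Step 2: the exceptional items.} Let $M,T\ge1$ and $\delta,\zeta\in(0,1)$ be constants to be chosen. Let $\delta_0\le\min(\delta,1/(4K))$ be small enough for Lemma~\ref{lem:post}(b) to apply both with $T$ and with $T=1$.

For distinct $j,l\in I_a$, put $\iota_{lj}=\max_y|d_{lj}(y)|$, which is a function of $\eta_a$, and put $\iota_{jj}=0$. When $|\eta_a|\le1$, all categories have probability $\gtrsim1$. Lemma~\ref{lem:mar}(b) then gives $\sum_j\iota_{lj}^2\lesssim1$ for each $l$.

Let $B_1$ contain the items $j\in I_a$ for which
\[
P(R_j=1,\ N_a<M)>\zeta\qquad\text{or}\qquad \frac1{|I_a|}\sum_{l\in I_a}\E[\iota_{lj}\,;\,|\eta_a|\le1]>\zeta .
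\]
The probabilities on the left sum over $j\in I_a$ to at most $M$. By Jensen's inequality, the squares of the averages on the right have sum $\lesssim1$. Hence $|B_1|\lesssim M/\zeta+\zeta^{-2}$.

Factors without free items have $u_{(a)}=0$ and contribute zero to the right side of \eqref{eq:split}. From now on, fix a factor $a$ with $m\ge\max(m_2,|I_a|/2)$ free items. By homogeneity, assume $\|u_{(a)}\|=1$.

\emph{Step 3: the term $G_a$ is small.} Let $\mathcal E=\{|\eta_a|\le T,\ N_a\ge M,\ |\eta_a'-\eta_a|\le\delta\}$. On $\mathcal E$, the denominator of $G_a$ is $\gtrsim_TN_a$. Also, $|\mu_j-\mu_j^*|\lesssim_T\delta$, where $\mu_j^*$ is evaluated at $(\theta_j^*,Y_j,\eta_a)$. So on $\mathcal E$,
\[
G_a\lesssim_T\frac1M\Big(\sum R_j\mu_j^*u_j^\lambda\Big)^2+\delta^2 .
\]
The variables $\mu_j^*$ have mean zero given $\eta_a$. By Lemma~\ref{lem:mar}(b), the terms of the last sum are orthogonal. Therefore
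\[
\E[G_a;\mathcal E]\lesssim_TM^{-1}+\delta^2 .
\]

On the complement, use \eqref{eq:crude}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:post}(a):
\[
\E[G_a;\mathcal E^c]\lesssim\max_{j\in I_a\setminus B}P(R_j=1,\mathcal E^c)^{1/2}.
\]
For a free item, Lemma~\ref{lem:post}(b) and the definition of $B_1$ give
\[
P(R_j=1,\mathcal E^c)\le P(|\eta_a|>T)+\zeta+O_T\big((\delta^2M)^{-1}\big).
\]
Thus $\E G_a$ can be made arbitrarily small by choosing first $T$, then $\delta$, and then $M$ and $\zeta$.

\emph{Step 4: the term $S_a$ is not small.} In this step, $j$ and $l$ range over the free items of factor $a$. For $y<J_j$, define
\[
\xi_{jy}(t)=\frac{u_{jy}^\tau-u_j^\lambda t}{\lambda_j},\qquad
D(t)=\frac1m\sum_{j\ne l}R_jR_l\big\{\xi_{jY_j^\circ}(t)-\xi_{lY_l^\circ}(t)\big\}^2 .
\]
If $|\eta_a'|\le2$, Lemma~\ref{lem:item} gives
\[
S_a\gtrsim\min_s\sum_jR_j\{\xi_{jY_j^\circ}(\eta_a')-s\}^2\ge\tfrac12D(\eta_a').
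\]
On $[-2,2]$, the function $D$ is $O(1)$-Lipschitz and satisfies $D\lesssim\min(1,N_a/m)$. Replace $\eta_a'$ by $\eta_a$, using Lemma~\ref{lem:post}(b) with $T=1$ for records with $N_a\ge M$. We obtain
\begin{equation}\label{eq:S}
\E S_a\gtrsim\E[D(\eta_a);|\eta_a|\le1]-O\big(\delta+(\delta^2M)^{-1}+M/m\big).
\end{equation}

Now condition on $\eta_a=t\in[-1,1]$. By coverage and Lemma~\ref{lem:mar}(b), items $j$ and $l$ are both observed with probability at least $\varepsilon-\iota_{lj}-\iota_{jl}$, whatever their answers are. Every pair of answers has probability $\gtrsim1$. Hence
\begin{equation}\label{eq:D}
\E[D(t)\mid\eta_a=t]\ge\frac{c\varepsilon}m\sum_{j\ne l}\sum_{y,y'}(\xi_{jy}-\xi_{ly'})^2
-\frac{O(1)}m\sum_j\|u_j\|^2\sum_l(\iota_{lj}+\iota_{jl}).
\end{equation}
We have $\sum_l\iota_{jl}\lesssim\sqrt m$. Since $j\notin B_1$ and $m\ge|I_a|/2$, we also have $m^{-1}\sum_l\E[\iota_{lj};|\eta_a|\le1]\le2\zeta$. So the last term of \eqref{eq:D} integrates to $O(\zeta+m^{-1/2})$.

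For the first term, let $\bar\xi$ be the mean of all the $\xi_{jy}$. The signs of $\lambda_j$ and $\lambda_j^*$ agree, so \eqref{eq:zero} gives $\sum_j|\lambda_j|\xi_{j1}=0$. By the Cauchy--Schwarz inequality, $m\bar\xi^2\lesssim\sum_{j,y}(\xi_{jy}-\bar\xi)^2$. Therefore
\[
\sum_{j,y}\xi_{jy}^2\lesssim\sum_{j,y}(\xi_{jy}-\bar\xi)^2\lesssim\frac1m\sum_{j,l}\sum_{y,y'}(\xi_{jy}-\xi_{ly'})^2 .
\]
The terms with $j=l$ contribute $O(1/m)$ to the right side. The integral of the left side over $t\in[-1,1]$ is $\gtrsim\|u_{(a)}\|^2=1$. Combining this with \eqref{eq:S} and \eqref{eq:D} gives
\[
\E S_a\ge c_0\varepsilon-O\big(\delta+(\delta^2M)^{-1}+M/m+\zeta+m^{-1/2}\big),
\]
where $c_0>0$ and the implied constant depend only on $k$ and $K$.

\emph{Step 5: the constants.} Choose $\gamma\le1/2$ so that $\gamma\E U_a\le c_0\varepsilon/16$. Then choose $T,\delta,M,\zeta,\delta_0$ and $m_2$, in this order, so that $2\E G_a/\gamma\le c_0\varepsilon/16$ and $\E S_a\ge c_0\varepsilon/2$. Taking expectations in \eqref{eq:split} and summing over the factors proves the lemma with $c_*=c_0\varepsilon/8$.
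\end{proof}

\section*{Appendix B: Proofs of Corollary 1 and Theorem 2}

\begin{proof}[Proof of Corollary~\ref{cor:par}]
Let $p_{\theta,r}$ be the law of $Y_r$. Marginalization does not increase the Hellinger distance, so for every pair $j,l$,
\[
H^2(P_\theta,P_{\theta^*})\ge\sum_{r\ni j,l}\min_y\pi_r(y_r)\,H^2(p_{\theta,r},p_{\theta^*,r})
\ge\varepsilon'H^2(p_{\theta,\{j,l\}},p_{\theta^*,\{j,l\}}).
\]
It remains to show that the parameters are Lipschitz functions of the bivariate tables on $\Theta$.

The margins give the standardized thresholds through $\Phi^{-1}$. The probability $P(Y_j=Y_l=1)$ gives the correlation $\varrho_{jl}$ of the latent responses. Indeed, its derivative in $\varrho_{jl}$ is a bivariate normal density, which is bounded below on the relevant compact set.

For three items $j,l,l'$ of one factor, the standardized loading satisfies $\bar\lambda_j^2=\varrho_{jl}\varrho_{jl'}/\varrho_{ll'}$. Its sign is that of the correlation with the first item of the factor. Finally, $C_{ab}=\varrho_{jl}/(\bar\lambda_j\bar\lambda_l)$ for $j\in I_a$ and $l\in I_b$. All denominators are bounded away from zero, and $|\bar\lambda_j|$ is bounded away from one. This proves the error bound.

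By \eqref{eq:all}, the same bound applies to a global maximizer of $L_n$. When the bound is below $\rho$, that maximizer, suitably oriented, belongs to the set in \eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from one-in-three satisfiability without negations, which is NP-complete \citep[see][problem LO4]{schaefer,garey}. Give each variable $v$ three signs $s_{v1},s_{v2},s_{v3}\in\{\pm1\}$. Impose the equations
\[
s_{v1}-s_{v2}=0,\qquad s_{v2}-s_{v3}=0,\qquad s_{v1}+s_{v'2}+s_{v''3}=-1,
\]
the first two for each variable and the last for each clause $(v,v',v'')$. Solutions correspond to satisfying assignments. Let $\nu$ be the total number of signs and equations.

\emph{The model.} Let $\eta_1,\eta_2,\eta_3$ be independent, each having correlation $1/2$ with $\eta_4$. Then $C\succeq I/8$. All thresholds are zero, and answers are coded as $\pm1$. Each sign $s_{va}$ has a \emph{block} of four items on factor $a$, all with loading $s_{va}$. All other items are \emph{public} and have loading one. Each factor has at least three public items, listed first. We add public items until $p^{-\gamma}\le c\nu^{-2}$ for a small constant $c$. So $p$ is polynomial in $\nu$.

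\emph{The mechanism.} One of the following rules is chosen uniformly.
\begin{enumerate}
\item Ask all public items.
\item Ask a random block.
\item Ask a random block. If its answers sum to zero, toss a fair coin and ask either all public items or another random block.
\item Choose a random equation $\sum_ib_is_i=d$, and ask the first item of each of its blocks. If the answers equal the coefficients $b_i$, ask the first public item of factor 4.
\end{enumerate}
Every decision depends only on answers already observed, so the mechanism is MAR. For $|\eta_a|\le1$, a block of factor $a$ sums to zero with probability $\gtrsim1$. Rules 1--3 therefore give coverage $\gtrsim\nu^{-2}$, which is at least $p^{-\gamma}$.

\emph{Simulation without a solution.} The answers of a block that sum to zero have likelihood $\Phi(\eta_a)^2\Phi(-\eta_a)^2$, whatever the sign of the block. The sign of a single further block can be absorbed by the symmetry $\eta\mapsto-\eta$. So the records under rules 1--3 have a law that does not depend on the signs.

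Under rule 4, the first answers come from distinct independent factors and are independent fair coins. An answer $b_i$ has likelihood $\Phi(b_is_i\eta_a)$. By symmetry among the first three factors, the probability that the last answer is $+1$ depends only on the number of terms and on $\sum_ib_is_i$. It is strictly increasing in that sum. Hence any signs that satisfy the chosen equation give the correct law.

If the instance is satisfiable, we can therefore sample from $P_{\theta^*}$ in polynomial time, to exponentially small error, without knowing a solution.

\emph{Decoding.} Suppose $H(P_{\hat\theta},P_{\theta^*})\le p^{-\gamma}$. The patterns of rules 1 and 2 have probability $\gtrsim1/\nu$ for every $y$. By the proof of Corollary~\ref{cor:par}, after orienting the factors, $\hat C$, the public loadings, all thresholds and all absolute loadings are within $O(c)$ of the truth.

The last-stage records of rule 4 also have $\pi(x)\gtrsim1/\nu$, so their probabilities $p_{\hat\theta}(x)$ are within $O(c)$ of the true ones. Let $\hat s_i$ be the estimated sign of the first loading in block $i$. Different values of $\sum_ib_i\hat s_i$ give probabilities that differ by an absolute constant. For small $c$, the signs $\hat s$ must therefore satisfy every equation.

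We can check this in polynomial time. The procedure never accepts an unsatisfiable instance, and it accepts a satisfiable one with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
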